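# Recursive Identification of Gaussian ARX Systems with Comparators and Linear Memory: The Worst-Case Gap to the Original CRLB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ke, Shao and Zhao showed that one transmitted bit per sample suffices to identify an ARX system at the Cramér–Rao lower bound of the unquantized data (original CRLB). Their sensor runs least squares on exact measurements. This paper asks what is possible when the bits are also the only measurements. The sensor may store its analog outputs and combine them linearly, with coefficients adapted to the known input and to earlier bits, but it reads them only through comparators. We consider stable systems with Gaussian noise of known covariance and i.i.d. inputs. Given a compact parameter set, a recursive algorithm with one comparison per output and sample retains at least the fraction $1-(1-2/\pi)^2\approx0.868$ of the original information. This is the largest fraction that any such sensor can guarantee over all orders and output dimensions. At every comparison rate, as the output dimension grows, the worst-case fraction lost tends to the square of the least distortion with which comparators can quantize white Gaussian noise. For every model with an autoregressive term, scalar models included, no finite rate attains the original CRLB. The optimal constant for a fixed output dimension is not determined.

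## 1 Introduction

### 1.1 Background and motivation

A one-bit constraint can come from the communication link or from the measuring device. The attainable accuracy depends on what happens before the bit is formed, and three kinds of sensor should be distinguished.

i) *A comparator alone.* The current output is compared with a threshold (Wang, Zhang and Yin, 2003). For finite impulse response (FIR) systems in Gaussian noise, the best thresholds retain the fraction $2/\pi$ of the information.

ii) *A full-precision processor followed by a comparator.* Liu et al. (2026) compute the recursive least-squares (RLS) estimate at the sensor and let the receiver track it. Nothing is lost asymptotically, but the sensor must multiply and divide exact measurements. This is the capability that a binary sensor lacks.

iii) *Linear analog memory followed by a comparator.* The sensor holds, scales and adds analog values under digital control, as sigma-delta and successive-approximation converters do.

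Liu et al. explain their gain by the use of historical data. The third kind of sensor has the whole history and no nonlinear arithmetic. It therefore isolates the question that their result raises: can memory alone recover the original CRLB, and if not, how much does it recover?

### 1.2 Related literature

Efficient estimators for FIR systems were given by Wang and Yin (2007) for fixed thresholds and by You (2015) for adaptive ones. Kipnis and Duchi (2022) proved that $2/\pi$ is optimal for a Gaussian mean when each bit depends on one sample and on the earlier bits.

Less is known for autoregressive systems with exogenous inputs (ARX systems). Csáji and Weyer (2012) gave recursive estimators with adjustable thresholds. Shi et al. (2026) optimize thresholds by simulation, since the information generally has no closed form.

Linear analog combining before quantization is the subject of task-based quantization (Shlezinger, Eldar and Rodrigues, 2019). For quadratic tasks such as covariance estimation, that literature places a quadratic map in the analog stage (Shlezinger and Eldar, 2020, Section III-C). We know of no earlier bound on the information that arbitrary adaptive linear front ends must lose in such tasks.

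Counting bits cannot give such a bound, because the sensor of Liu et al. sends equally many bits and loses nothing. The obstruction has to be geometric. De, Nadimpalli and Servedio (2024) study the Gaussian approximation of convex sets by intersections of halfspaces. Here we need the fluctuations of quadratic forms inside polyhedra whose Gaussian measure may be exponentially small.

### 1.3 Main contributions

All results concern stable systems with Gaussian noise of known covariance and a known i.i.d. input.

i) A recursive algorithm with finitely many analog registers is constructed for parameters in a known compact set. If its quantizer has distortion $D$, it loses none of the input-driven information and exactly the fraction $D^2$ of the noise-driven information (Theorem 1). With one comparison per output and sample, its asymptotic covariance is at most $1.153$ times the original CRLB.

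ii) The original CRLB is attainable if and only if the model has no autoregressive term. Otherwise, efficiency $1-\varepsilon$ takes a number of comparisons per sample of exact order $\log(1/\varepsilon)$ (Theorems 2 and 4).

iii) The squared distortion is optimal at every rate, in the worst case over systems and in the limit of many outputs (Theorems 3 and 4). In particular, $1-(1-2/\pi)^2$ is the exact universal constant for one comparison per output and sample.

### 1.4 Overview and notations

Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the main results, Section 5 evaluates them on an example, and Section 6 concludes. The lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_q$ for the $L^q$ norm. The constant $C$ may change between lines. A law is *strongly log-concave* (SLC) if it has a density $\exp(-\|x\|^2/2-f(x))$ on an affine subspace, with $f$ convex and possibly infinite.

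## 2 Preliminaries

### 2.1 Problem formulation

Consider the system with $p$ outputs
$$
y_k=\sum_{j=1}^mA_jy_{k-j}+\sum_{j=1}^nB_ju_{k-j}+d_k=\Theta\phi_k+d_k,\qquad k\ge1, \tag{1}
$$
where $\phi_k$ stacks $y_{k-1},\dots,y_{k-m},u_{k-1},\dots,u_{k-n}$. All signals vanish for $k\le0$. The unknown parameter is $\theta=\operatorname{vec}\Theta$.

**Definition 1.** A *comparator sensor* with $r\ge1$ comparisons per sample produces at time $k$, one after another, $r$ bits of the form
$$
I\Big\{\sum_{l\le k}c_l^Ty_l>c_0\Big\}.
$$
The coefficients of each comparison are arbitrary measurable functions of the earlier bits, of $u_1,\dots,u_k$ and of an independent random seed. The seed, inputs and bits up to time $k$ generate the $\sigma$-field $\mathcal D_k$. A *scheme* is such a sensor together with $\mathcal D_k$-measurable estimates $\hat\theta_k$.

**Remark 1.** For $m=0$ the RLS estimate is affine in the outputs, so the quantizer of Liu et al. is a comparator sensor. For $m\ge1$ that estimate is a rational function of the outputs. Unlike their receiver, ours knows the input, as is usual for binary sensors.

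Let $\Phi=\lim_k\mathbb E[\phi_k\phi_k^T]$, and let $\Phi_d$ be the same limit with the input switched off. Then $0\le\Phi_d\le\Phi$. The normalized original CRLB is $\bar\Sigma_{\rm CR}=\Phi^{-1}\otimes I_p$.

**Definition 2.** A scheme has *efficiency* $c$ at $\theta$ if, for every vector $w$,
$$
\lim_{\varepsilon\downarrow0}\ \limsup_{k\to\infty}\ \sup_{\|\theta'-\theta\|<\varepsilon}k\,\mathbb E_{\theta'}\big[(w^T(\hat\theta_k-\theta'))^2\big]\le c^{-1}w^T\bar\Sigma_{\rm CR}w .
$$

The local supremum excludes superefficiency. For a matrix $V$ of the same size as $\Theta$, the score of the original data in direction $V$ is
$$
\ell_k(V)=\sum_{l\le k}d_l^TV\phi_l .
$$
The score of the digital data is $\mathbb E[\ell_k(V)\mid\mathcal D_k]$. Hence the Fisher information lost in direction $V$ is
$$
L_k(V)=\mathbb E\operatorname{Var}\big(\ell_k(V)\mid\mathcal D_k\big). \tag{2}
$$

A *tree of depth $N$* on $\mathbb R^\nu$ asks $N$ adaptively chosen questions "is $a^Tx>b$?". Its answers are denoted by $T$. Given the input and the seed, $(y_1,\dots,y_k)$ is an invertible affine function of $x=(d_1,\dots,d_k)$. A comparator sensor is then a tree of depth $kr$ on $x\in\mathbb R^{kp}$.

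**Definition 3.** For $x\sim\mathcal N(0,I_\nu)$, the *distortion* of a tree is $\nu^{-1}\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid T)$. Let $D_{\nu,N}$ be its infimum over trees of depth $N$, and let
$$
D_*(R)=\inf\{D_{\nu,N}:N\le R\nu\}.
$$

By Lemma A.2, $D_*(R)=1-2R/\pi$ for $0<R\le1$.

### 2.2 Assumptions

**Assumption 1.** The noises $d_k$ are i.i.d. $\mathcal N(0,I_p)$.

**Assumption 2.** The inputs $u_k$ are i.i.d. and independent of the noise. They have zero mean, a known positive definite covariance, and finite moments of all orders.

**Assumption 3.** The system is stable: $\det(I_p-\sum_jA_jz^j)\ne0$ for $|z|\le1$.

**Remark 2.** Any known nonsingular noise covariance reduces to Assumption 1 by rescaling the outputs. The assumptions imply that $\Phi>0$ and that $\Phi,\Phi_d$ are known smooth functions of $\Theta$.

## 3 Algorithm design

The score contains the product $d_k\phi_k^T$ of two analog signals, which the sensor cannot form. Suppose that digital approximations $\hat d_k$ and $\hat\phi_k$ are available. Then
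$$
d_k\hat\phi_k^T+\hat d_k(\phi_k-\hat\phi_k)^T=d_k\phi_k^T-(d_k-\hat d_k)(\phi_k-\hat\phi_k)^T. \tag{3}
$$
The left side is affine in the analog signals. It differs from the score by a product of two quantization errors. We average one-step corrections built on (3) and occasionally read out the average. One-step correction is Le Cam's device, and related corrections by local statistics appear in Han and Amari (1995).

Fix a tree of depth $r$ on $\mathbb R^p$ with distortion $D<1$. Let $Q(x)$ be the Gaussian centroid of the cell containing $x$, taken as zero on null cells. For $r=p$ one may take $Q(x)=\sqrt{2/\pi}\operatorname{sgn}(x)$, with $D=1-2/\pi$.

Draw i.i.d. uniformly distributed orthogonal matrices $O_k$ from the seed, and put $Q_k(x)=O_k^TQ(O_kx)$. Define
$$
J(\Theta)=\Phi(\Theta)-D^2\Phi_d(\Theta)\ \ge\ (1-D^2)\Phi(\Theta). \tag{4}
$$

**Algorithm 1.** Let $\mathcal K$ be a known compact set of stable parameters, and let $t_i=\lceil i^{5/4}\rceil$. Call $[2^j,2^{j+1})$ epoch $j$.

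1. *Conversion.* At the end of period $t_i$, $i\ge i_0$, hold $y_{t_i}$, $\phi_{t_i}$ and the matrix $Z_{t_i}$ defined below. Locate each entry by bisection on $[-i,i]$ to accuracy $i^{-2}$. This occupies the next $O(\log i)$ periods, called *conversion periods*. Choose $i_0$ so that it always ends before $t_{i+1}$.

2. *Pilot estimate.* At the start of each epoch, compute the least-squares estimate from the converted pairs $(y_{t_i},\phi_{t_i})$. Throughout the epoch, let $\bar\Theta_k$ be a nearest point to it in $\mathcal K$. If the Gram matrix is singular, use a fixed point of $\mathcal K$.

3. *Comparison.* Form $\epsilon_k=y_k-\bar\Theta_k\phi_k$. Set $\hat d_k=0$ in conversion periods and $\hat d_k=Q_k(\epsilon_k)$ otherwise.

4. *Digital copy.* Set $\hat y_k=\bar\Theta_k\hat\phi_k+\hat d_k$, where $\hat\phi_k$ is $\phi_k$ with $\hat y$ in place of $y$. The stored values of $\hat y$ are reset to zero at the start of each epoch.

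5. *Analog average.* Starting from $Z_0=0$, update
$$
G_k=\epsilon_k\hat\phi_k^T+\hat d_k(\phi_k-\hat\phi_k)^T,\qquad
Z_k=Z_{k-1}+\frac1k\big(\bar\Theta_k+G_kJ(\bar\Theta_k)^{-1}-Z_{k-1}\big).
$$

6. *Estimate.* Let $\hat\Theta_k$ be the last fully converted value of $Z$, or zero if there is none.

Every quantity compared with a threshold is affine in the outputs, with digital coefficients. Algorithm 1 is therefore a scheme in the sense of Definition 1. Its number of analog registers does not grow with time.

## 4 Main results

We first find the covariance of Algorithm 1. We then prove two lower bounds on the loss (2), valid for all comparator sensors, and finally combine the three results.

### 4.1 The asymptotic covariance of the algorithm

**Theorem 1.** Under Assumptions 1–3, let $\Theta\in\mathcal K$ and $J=J(\Theta)$. The error $\tilde\theta_k=\hat\theta_k-\theta$ of Algorithm 1 satisfies
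$$
\sqrt k\,\tilde\theta_k\xrightarrow{d}\mathcal N(0,J^{-1}\otimes I_p),\qquad
k\,\mathbb E[\tilde\theta_k\tilde\theta_k^T]\to J^{-1}\otimes I_p,
$$
and the second limit is uniform on $\mathcal K$. At interior points of $\mathcal K$ the algorithm thus has efficiency $1-D^2$, and efficiency $1$ if $m=0$.

**Proof.** All bounds below are uniform on $\mathcal K$. Let $\mathcal F_k=\sigma(d_l,u_l,O_l:l\le k)$ and $\Delta_k=\Theta-\bar\Theta_k$. Put $d_k^\circ=Q_k(d_k)$, and let $\phi_k^\circ$ be the regressor of (1) driven by $d^\circ$ in place of $d$. Since $Q$ is bounded and stability is uniform on $\mathcal K$, the vectors $\phi_k,\hat\phi_k,\phi^\circ_k$ have bounded moments of all orders.

The centroid property and the random rotation give
$$
\mathbb E d_k^\circ=0,\qquad \mathbb E[d_k^\circ d_k^T]=\mathbb E[d_k^\circ d_k^{\circ T}]=(1-D)I_p. \tag{5}
$$
The Gaussian smoothing of a bounded function has bounded second derivatives, and $Q$ jumps only across finitely many hyperplanes. Hence, for fixed $v$,
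$$
\mathbb E\,Q_k(d_k+v)=(1-D)v+O(\|v\|^2),\qquad \mathbb P\big(Q_k(d_k+v)\ne d^\circ_k\big)\le C\|v\|. \tag{6}
$$

Let $X_k$ be a product of two outputs of stable time-invariant filters driven by $(d_k,d_k^\circ,u_k)$. For a sum over any $N$ distinct times and any $q\ge2$,
$$
\Big\|\sum\big(X_k-\lim_l\mathbb EX_l\big)\Big\|_q=O(\sqrt N). \tag{7}
$$
Indeed, the means converge geometrically, and the $L^q$ norm of $\mathbb E[X_k|\mathcal F_{k-l}]-\mathbb E[X_k|\mathcal F_{k-l-1}]$ decays geometrically in $l$. Burkholder's inequality applies for each $l$.

**Part 1: the pilot estimate.** Before a late epoch $j$, the number of converted pairs is $N\asymp2^{4j/5}$. By (7), the averages of $\phi_{t_i}\phi_{t_i}^T-\Phi$ and $d_{t_i}\phi_{t_i}^T$ are $O(N^{-1/2})$ in every $L^q$. Conversion errors, including overflow of $[-i,i]$, are $O(i^{-2})$ in every $L^q$ and do not affect this rate.

The averaged Gram matrix therefore exceeds $\Phi/2$, except with probability smaller than any power of $1/N$. Projection onto the bounded set $\mathcal K$ at most doubles the error. Thus
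$$
\|\Delta_k\|_q=O(k^{-2/5})\quad\text{for every }q. \tag{8}
$$

**Part 2: the digital copy.** We have $\epsilon_k=d_k+\Delta_k\phi_k$. Outside conversion periods, (6) and (8) give $\|\hat d_k-d_k^\circ\|_3=O(k^{-2/15})$. Epoch $j$ contains $O(j2^{4j/5})$ conversion periods.

Within an epoch, $\hat\phi_k-\phi_k^\circ$ is the state of a uniformly stable system driven by $\hat d_k-d^\circ_k-\Delta_k\phi_k^\circ$. Its initial state has bounded moments. Therefore
$$
\sum_{k\in\text{epoch }j}\big(\|\hat d_k-d_k^\circ\|_3+\|\hat\phi_k-\phi_k^\circ\|_3\big)=O(2^{13j/15}). \tag{9}
$$

**Part 3: linearization.** With $\bar J_l=J(\bar\Theta_l)$,
$$
k(Z_k-\Theta)=\sum_{l\le k}(G_l\bar J_l^{-1}-\Delta_l).
$$
Outside conversion periods, (6) gives
$$
\mathbb E[G_l|\mathcal F_{l-1}]=\Delta_l\phi_l\big((1-D)\phi_l+D\hat\phi_l\big)^T+O\big(\|\Delta_l\phi_l\|^2\|\phi_l-\hat\phi_l\|\big).
$$
By (5), the limiting mean of $\phi_l((1-D)\phi_l+D\phi_l^\circ)^T$ is $(1-D)\Phi+D(\Phi-D\Phi_d)=J$.

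Sum $\mathbb E[G_l|\mathcal F_{l-1}]\bar J_l^{-1}-\Delta_l$ over an initial segment of epoch $j$, on which $\Delta_l$ is constant. By Hölder's inequality, the contributions to its $L^2$ norm are as follows.

- Replacing $\hat\phi_l$ by $\phi_l^\circ$ costs $O(2^{7j/15})$, by (8) and (9).
- Conversion periods cost $O(j2^{2j/5})$.
- The fluctuation around $J$ costs $O(2^{j/10})$, by (7) and (8).
- The quadratic remainder and $\Delta_l(J\bar J_l^{-1}-I)$ cost $O(2^{j/5})$.

The total up to time $k$ is $O(k^{7/15})$.

Next put $G_l^\circ=d_l\phi_l^T-(d_l-d_l^\circ)(\phi_l-\phi_l^\circ)^T$, which is a martingale difference. By (3), (8) and (9),
$$
\sum_{l\le k}\|G_l\bar J_l^{-1}-G_l^\circ J^{-1}\|_2^2=O(k^{13/15}).
$$
Orthogonality of martingale differences now yields
$$
\Big\|k(Z_k-\Theta)-\sum_{l\le k}G_l^\circ J^{-1}\Big\|_2=O(k^{7/15})=o(\sqrt k). \tag{10}
$$

**Part 4: the limit.** Write $\psi_l=\phi_l-\phi_l^\circ$. By (5), the conditional covariance of $\operatorname{vec}G_l^\circ$ is
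$$
\big(\phi_l\phi_l^T-D\phi_l\psi_l^T-D\psi_l\phi_l^T+D\psi_l\psi_l^T\big)\otimes I_p .
$$
Both $\mathbb E[\phi_l\psi_l^T]$ and $\mathbb E[\psi_l\psi_l^T]$ tend to $D\Phi_d$. By (7), the averaged conditional covariance tends to $J\otimes I_p$. Fourth moments are bounded, so the martingale central limit theorem and (10) give both claimed limits for $Z_k$.

Finally, $\hat\Theta_k$ is the converted value of $Z_{t_i}$ for a deterministic $i$ with $t_i/k\to1$. Rounding costs $O(k^{-8/5})$. Overflow has probability $O(1/k)$, and the martingale in (10) has $L^4$ norm $O(\sqrt k)$. Overflow thus costs $o(k^{-1/2})$ in $L^2$. The efficiency claims follow from (4). ∎

### 4.2 The unattainability of the original CRLB

The bits confine the noise vector to a convex cell. Convexity alone forces no loss of order $k$: a Gaussian vector conditioned on the ball $\|x\|^2\le\nu/2$ has $\operatorname{Var}\|x\|^2=O(1)$. What matters is that the cell has only $O(\nu)$ faces. Lemma B.1 discloses the distances to a few nearby faces at random, which turns all remaining faces into smooth barriers.

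**Theorem 2.** Under Assumptions 1–3, let $V$ have a nonzero block among those multiplying $y_{k-1},\dots,y_{k-m}$. There is a constant $C=C(\Theta,V)$ such that every comparator sensor with $r$ comparisons per sample satisfies
$$
L_k(V)\ge2^{-Cr}k,\qquad k\ge2m .
$$

**Proof.** Condition on the input and the seed. Then $\ell_k(V)=\frac12x^THx+c^Tx$ with $H=M+M^T$. Here $M$ is the strictly lower block triangular Toeplitz matrix of the stable filter from $d$ to $V\phi$.

Rescale $V$ so that $\|H\|\le1$ for all $k$. The first nonzero autoregressive block $V_j$ of $V$ fills the $j$-th block subdiagonal of $M$. Hence $\|H\|_F^2\ge2\gamma k$ for $k\ge2m$, where $\gamma=\|V_j\|_F^2/2$.

Apply Lemma B.1 with $\nu=kp$, $N=kr$ and $\lambda=\max\{1,4r/\gamma\}$. Let $\mu\propto e^{-F}$ be the resulting conditional law, with covariance $\Sigma$. Let $P$ project onto the directions of its subspace, along which all derivatives are taken. Put
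$$
z=x-\mathbb E_\mu x,\qquad H_0=PHP,\qquad \Lambda=\nu+\sum_{i\in\mathcal I}\big(1+\mathbb E_\mu U''(s_i)^2\big).
$$

**Part 1: a bound for each $\mu$.** The density vanishes to infinite order at the boundary, so integration by parts has no boundary terms. The function $\zeta=(H_0z)^T\nabla F-\operatorname{tr}H_0$ therefore satisfies $\mathbb E_\mu[\zeta f]=\mathbb E_\mu[(H_0z)^T\nabla f]$. Taking $f=1$, $f=\ell_k(V)$ and $f=\zeta$ gives
$$
\mathbb E_\mu\zeta=0,\qquad \mathbb E_\mu[\zeta\,\ell_k(V)]=\operatorname{tr}(H_0^2\Sigma),
$$
$$
\mathbb E_\mu\zeta^2=\operatorname{tr}H_0^2+\mathbb E_\mu\|H_0z\|^2+\sum_{i\in\mathcal I}\mathbb E_\mu\big[U''(s_i)(\nabla s_i^TH_0z)^2\big]\le3\Lambda .
$$
The last step uses $2ab\le a^2+b^2$ and Lemma A.1(i).

Moreover, $\mathbb E_\mu\|\nabla F\|^2=\mathbb E_\mu\operatorname{tr}\nabla^2F\le\Lambda$. Thus
$$
\operatorname{tr}H_0^2=\mathbb E_\mu[(H_0^2z)^T\nabla F]\le\big(\Lambda\operatorname{tr}(H_0^2\Sigma)\big)^{1/2}.
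$$
The Cauchy–Schwarz inequality now gives
$$
\operatorname{Var}_\mu\ell_k(V)\ge\frac{(\operatorname{tr}H_0^2)^4}{3\Lambda^3}.
$$

**Part 2: averaging.** If the subspace has codimension $\rho$, then $\operatorname{tr}H_0^2\ge\|H\|_F^2-2\rho$. Lemma B.1(a) and (b) give
$$
\mathbb E\operatorname{tr}H_0^2\ge\gamma k,\qquad \mathbb E\Lambda\le Ck(p+r)\eta^{-4},\qquad\eta=4^{-\lambda-1}.
$$
Further conditioning decreases the mean conditional variance. By Hölder's inequality,
$$
L_k(V)\ge\frac{(\gamma k)^4}{3\big(Ck(p+r)\eta^{-4}\big)^3}\ge2^{-Cr}k. \qquad∎
$$

**Remark 3.** The theorem also covers front ends with a bounded number of rectifying or limiting operations per sample. The state of each such element can be supplied by one or two extra comparisons, after which every internal signal is affine in the outputs.

### 4.3 The sharp loss for systems with many outputs

Suppose that the model has $h$ spare lags. This means that $m,n\ge h$, that $A_j=0$ for $j>m-h$, and that $B_j=0$ for $j>n-h$. Every stable ARX system has this property when fitted with sufficiently high orders.

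For $1\le j\le h$, the noise $d_{l-j}$ is then a linear function of $\phi_l$. Hence there are directions $V_{jab}$, $1\le a,b\le p$, with
$$
\ell_k(V_{jab})=\sum_{l\le k}(d_l)_a(d_{l-j})_b,\qquad \operatorname{tr}(V_{jab}\Phi V_{jab}^T)=1 .
$$
Algorithm 1 loses exactly the fraction $D^2$ in each of them. Let $\omega_j=2(h+1-j)/(h(h+1))$, so that $\sum_{j=1}^h\omega_j=1$.

**Theorem 3.** Under Assumptions 1–3, suppose that $p\ge2$ and that the model has $h\ge1$ spare lags. Every comparator sensor with $r\le Rp$ satisfies, for all $k$,
$$
\frac1{kp^2}\sum_{j=1}^h\omega_j\sum_{a,b=1}^pL_k(V_{jab})\ \ge\ \frac k{k+h}D_*(R)^2-\frac1h-\frac{C(1+R)}{\sqrt{\log p}},
$$
where $C$ is an absolute constant.

**Proof.** Condition on the input and the seed. Order the noise by channel, as $x=(x_1,\dots,x_p)$ with $x_a\in\mathbb R^k$. Let $S$ be the $k\times k$ lower shift, and put $M_{jab}=e_ae_b^T\otimes S^j$. Then $\ell_k(V_{jab})=x^TM_{jab}x$.

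Apply Lemma B.1 with $\nu=kp$, $N=kr$ and $\lambda=\max\{1,(\log_2p)/16\}$. Let $\mu$ be the conditional law and $\Sigma$ its covariance.

**Part 1: reduction to the covariance.** For each $j$ and all vectors $v,v'$,
$$
\sum_{a,b}(v^TM_{jab}v')^2\le\|v\|^2\|v'\|^2,\qquad
\sum_{a,b}\big(M_{jab}M_{jab}^T+M_{jab}^TM_{jab}\big)\le2pI .
$$
Also $(M+M^T)^2\le2(MM^T+M^TM)$ for every square $M$. The matrices $\sqrt{\omega_j/(4p)}\,(M_{jab}+M_{jab}^T)$ therefore satisfy the conditions of Lemma B.2 with $\kappa=1/p$. That lemma gives
$$
\sum_{j,a,b}\omega_j\operatorname{Var}_\mu\ell_k(V_{jab})\ge\Xi-2\sqrt{pW}\Big(\sqrt{kp}+4\sqrt{\mathbb E_\mu\|x\|^2}\Big), \tag{11}
$$
where
$$
\Xi=\sum_{j,a,b}\omega_j\big[\operatorname{tr}(M_{jab}\Sigma M_{jab}^T\Sigma)+\operatorname{tr}(M_{jab}\Sigma M_{jab}\Sigma)\big].
$$

**Part 2: reduction to the trace.** Let $\Sigma_{ab}$ be the $k\times k$ blocks of $\Sigma$, and put $X=\sum_a\Sigma_{aa}$. Since $\Sigma\le I$, we have $0\le X\le pI$. For each $j$,
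$$
\sum_{a,b}\operatorname{tr}(M_{jab}\Sigma M_{jab}\Sigma)=\sum_{a,b}\operatorname{tr}\big((S^j\Sigma_{ba})^2\big)\ge-\|\Sigma\|_F^2\ge-kp .
$$
The other terms of $\Xi$ sum to $\Xi_0=\sum_j\omega_j\operatorname{tr}(S^jX(S^j)^TX)$.

Place copies of $X$ at offsets $0,\dots,h$ along the diagonal of a square matrix of order $k+h$, and let $Y$ be their sum. Then
$$
(h+1)\big(\|X\|_F^2+h\,\Xi_0\big)=\|Y\|_F^2\ge\frac{(\operatorname{tr}Y)^2}{k+h}=\frac{(h+1)^2(\operatorname{tr}\Sigma)^2}{k+h}.
$$
Consequently,
$$
\Xi\ge\frac{(\operatorname{tr}\Sigma)^2}{k+h}-\frac{kp^2}h-kp. \tag{12}
$$

**Part 3: averaging.** By Definition 3 and Lemma B.1(c),
$$
\mathbb E\operatorname{tr}\Sigma\ge kp\big(D_*(R)-9R/\sqrt\lambda\big).
$$
By Lemma B.1(b), $\mathbb EW\le CRkp\,\eta^{-4}$. In addition, $\mathbb E\|x\|^2=kp$ and $\eta^{-2}=16^{\lambda+1}\le Cp^{1/4}$. The subtracted term in (11) thus has mean at most $C\sqrt R\,kp^{7/4}$.

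Take expectations in (11) and (12), apply Jensen's inequality, and divide by $kp^2$. ∎

**Remark 4.** The proofs of Theorems 2 and 3 allow unlimited analog memory and a sensor tuned to the true parameter. They use neither causality nor the law of the input. The error term in Theorem 3 decays slowly, so that bound is informative only for very large $p$.

### 4.4 The optimal efficiency of comparator sensors

Fix an input law satisfying Assumption 2. For each system, take the supremum of the efficiencies of all schemes with $r$ comparisons per sample. Let $e(p,r)$ be the infimum of this quantity over all orders and all stable systems with $p$ outputs.

**Theorem 4.** Under Assumptions 1–3, the following hold.

i) For any $p$, $r$ and $\Theta$, efficiency $1$ is attainable if and only if $m=0$. If $m\ge1$, the least $r$ permitting efficiency $1-\varepsilon$ is of exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$, with constants depending on the system.

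ii) For all $p$ and $r$, $e(p,r)\ge1-D_{p,r}^2$. For every $R>0$,
$$
\lim_{p\to\infty}e(p,\lfloor Rp\rfloor)=1-D_*(R)^2 .
$$
For $R\le1$ this limit is $1-(1-2R/\pi)^2$. In particular,
$$
\inf_{p\ge1}e(p,p)=1-\Big(1-\frac2\pi\Big)^2=0.8679\ldots
$$

**Proof.** i) If $m=0$, apply Theorem 1 with $\mathcal K$ a small ball around $\Theta$. If $m\ge1$, Theorem 2 and Lemma A.3 show that efficiency $c$ requires $1-c\ge2^{-Cr}$.

Conversely, bisecting each coordinate $j$ times on $[-j,j]$ uses $r=pj$ comparisons and gives $D=O(j^24^{-j})$. By Theorem 1, $r=O(\log(1/\varepsilon))$ suffices.

ii) Theorem 1 gives $e(p,r)\ge1-D_{p,r}^2$. Theorem 3 and Lemma A.3, followed by $h\to\infty$, give
$$
e(p,\lfloor Rp\rfloor)\le1-D_*(R)^2+C(1+R)/\sqrt{\log p}.
$$
By Lemma A.2, the two bounds have the same limit, and $D_{p,p}=1-2/\pi$ for every $p$. ∎

## 5 Numerical examples

The following values are computed from Theorem 1 and are not simulation results. Take the first-order example of Liu et al.,
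$$
y_k=-0.2y_{k-1}+u_{k-1}+d_k,
$$
with standard Gaussian input and noise. Here $\Phi=\operatorname{diag}(2/0.96,\,1)$ and $\Phi_d=\operatorname{diag}(1/0.96,\,0)$. Hence
$$
k\,\mathbb E\|\tilde\theta_k\|^2\to1+\frac{0.96}{2-D^2}.
$$
The scalar quantizers of Max (1960) give the table below.

| Comparisons per sample | $D$ | Guaranteed efficiency $1-D^2$ | Limit of $k\,\mathbb E\Vert\tilde\theta_k\Vert^2$ |
|---|---|---|---|
| 1 | 0.3634 | 0.8680 | 1.5139 |
| 2 | 0.1175 | 0.9862 | 1.4833 |
| 3 | 0.0345 | 0.9988 | 1.4803 |
| Original CRLB | – | 1 | 1.4800 |

One comparison per sample brings the total error within $2.3\%$ of the original CRLB. By Theorem 4, no finite number closes the gap.

## 6 Conclusion

For stable Gaussian ARX systems with known inputs, linear memory before a comparator can remove the quantization loss from the input-driven information. It can reduce the loss in the noise-driven information to the square of the distortion. In the worst case over systems with many outputs, no comparator sensor does asymptotically better. Reaching the original CRLB of an autoregressive model at a finite rate requires nonlinear processing of exact measurements.

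Three questions remain open. The first is the optimal efficiency for a fixed system, including $p=1$, where we do not claim that Algorithm 1 is optimal. The second is the value of $D_*(R)$ for $R>1$. The third is the effect of leakage and noise in the analog registers, which Algorithm 1 assumes to be ideal.

## Appendix A Lemmas

We use the following standard facts, reviewed by Saumard and Wellner (2014).

- Marginals of log-concave functions are log-concave (Prékopa).
- The SLC property is preserved by orthogonal projection, by conditioning on convex sets or affine subspaces, and by $x\mapsto\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,g$ with $g$ an independent standard Gaussian vector.
- An SLC law on $\mathbb R$ is the image of $\mathcal N(0,1)$ under a nondecreasing 1-Lipschitz map (Caffarelli).
- A density $e^{-F}$ with $\nabla^2F>0$ satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2F)^{-1}\nabla f]$ (Brascamp–Lieb). In particular, SLC laws satisfy the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

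An observation lowers the mean trace of the covariance of $x$ by $\mathbb E\|\mathbb E[z\mid\text{observation}]\|^2$, where $z=x-\mathbb Ex$. We call this amount its *gain*.

**Lemma A.1.** Let $x$ be SLC and $\|v\|=1$.

(i) $\operatorname{Cov}x\le I$ and $\mathbb E(v^Tz)^4\le5$.

(ii) The gain from observing whether an event of probability $\gamma$ occurs is at most $\min\{2/\pi,5\sqrt\gamma\}$.

(iii) The gain from observing $v^Tx$ is at most $1$.

**Proof.** (i) Apply the Poincaré inequality to $v^Tz$ and to its square.

(ii) For an event $E$ with $0<\gamma<1$, the gain is $\|\mathbb E[zI_E]\|^2/(\gamma(1-\gamma))$. Write $v^Tx=f(g)$ in law, with $f$ nondecreasing and 1-Lipschitz. Choose $t$ with $\mathbb P(g>t)=\gamma$. Since $g-f(g)$ is nondecreasing in $g$,
$$
\mathbb E[v^Tz\,I_E]\le\operatorname{Cov}(f(g),I\{g>t\})\le\operatorname{Cov}(g,I\{g>t\})=\varphi(t),
$$
where $\varphi$ is the standard Gaussian density. The classical inequality $\varphi(t)^2\le(2/\pi)\gamma(1-\gamma)$ gives the first bound (see Kipnis and Duchi, 2022, Section II).

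Hölder's inequality and (i) give $\mathbb E[v^Tz\,I_E]\le5^{1/4}\gamma^{3/4}$. This proves the second bound for $\gamma\le1/2$. For $\gamma>1/2$ it follows from the first.

(iii) Write $x=(s,w)$ with $s=v^Tx$. The gain is the supremum of $\mathbb E[2z^Tf(s)-\|f(s)\|^2]$ over bounded continuous $f$. By Gaussian smoothing, it therefore suffices to treat a smooth positive density $q(s,w)$.

Let $e^{-F(s)}$ be the density of $s$, and put $\bar w(s)=\mathbb E[w\mid s]$. For any $s_0$ and any vector $c$, completing the square shows that
$$
q(s,w)\exp\Big((s-s_0)c^Tw+\tfrac12(1-\|c\|^2)(s-s_0)^2\Big)
$$
is log-concave. Integrate over $w$ and differentiate the logarithm twice at $s_0$. Prékopa's theorem gives
$$
-F''+2c^T\bar w'+\operatorname{Var}(c^Tw\mid s_0)+1-\|c\|^2\le0 .
$$
The choice $c=\bar w'(s_0)$ yields $F''\ge1+\|\bar w'\|^2$. By the Brascamp–Lieb inequality, the gain is
$$
\operatorname{Var}s+\operatorname{tr}\operatorname{Cov}\bar w(s)\le\mathbb E\big[(1+\|\bar w'\|^2)/F''\big]\le1. \qquad∎
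$$

**Lemma A.2.** For $N\le\nu$, $D_{\nu,N}=1-2N/(\pi\nu)$. For every $R>0$, $D_{p,\lfloor Rp\rfloor}\to D_*(R)$ as $p\to\infty$.

**Proof.** Given the earlier answers, $x$ is SLC. Each question thus gains at most $2/\pi$, and the signs of $N$ coordinates attain this.

For the limit, $D_{p,\lfloor Rp\rfloor}\ge D_*(R)$ by definition. Conversely, take any tree with $N\le R\nu$ and apply it to $\lfloor p/\nu\rfloor$ disjoint groups of coordinates. Fewer than $\nu$ coordinates are left over. ∎

**Lemma A.3.** Fix $r$, finitely many directions $V_i$, and weights $\omega_i\ge0$. Suppose that, at $\theta$, $\sum_i\omega_iL_k(V_i)\ge(L-o(1))k$ uniformly over comparator sensors. Then efficiency $c$ at $\theta$ requires
$$
(1-c)\sum_i\omega_i\operatorname{tr}(V_i\Phi V_i^T)\ge L .
$$

**Proof.** Put $v_i=\operatorname{vec}V_i$ and $\iota_i=v_i^T\bar\Sigma_{\rm CR}^{-1}v_i=\operatorname{tr}(V_i\Phi V_i^T)$. Let $\mathcal J_k(\theta')$ be the Fisher information matrix of the digital data.

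Let $\|\theta'-\theta\|<\varepsilon$, and drive both systems with the same noise and input. Their outputs are related by a causal affine map, so a comparator sensor at $\theta'$ is also one at $\theta$. Their scores differ by a martingale of $L^2$ norm $O(\varepsilon\sqrt k)$. Hence, uniformly in $\theta'$,
$$
\frac1k\sum_i\omega_iv_i^T\mathcal J_k(\theta')v_i\le\sum_i\omega_i\iota_i-L+O(\varepsilon)+o(1). \tag{13}
$$

Take a smooth prior $\varpi$ with finite Fisher information, supported in this ball. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $w^T\theta'$ is at least
$$
\frac{(w^Tv_i)^2}{\int v_i^T\mathcal J_kv_i\,d\varpi+C_\varpi},
$$
where $C_\varpi$ does not depend on $k$. With $w=\bar\Sigma_{\rm CR}^{-1}v_i$, efficiency $c$ implies
$$
\liminf_k\frac1k\int v_i^T\mathcal J_kv_i\,d\varpi\ge(c-\delta_\varepsilon)\iota_i,
$$
where $\delta_\varepsilon\to0$ as $\varepsilon\to0$. Sum over $i$, compare with (13), and let $\varepsilon\to0$. ∎

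## Appendix B Properties of the conditional law

**Lemma B.1.** Let $x\sim\mathcal N(0,I_\nu)$, and let $T$ be the answers of a tree of depth $N$. For $\lambda\ge1$, put $\eta=4^{-\lambda-1}$ and $U(s)=\eta/s$.

With additional independent randomness, there is a $\sigma$-field $\mathcal G\supseteq\sigma(T)$ with the following property. The law $\mu$ of $x$ given $\mathcal G$ lives on an affine subspace of codimension $\rho$, where its density is proportional to
$$
\exp\Big(-\tfrac12\|x\|^2-\sum_{i\in\mathcal I}U(s_i(x))\Big)\prod_{i\in\mathcal I}I\{s_i(x)>0\}. \tag{14}
$$
Here $|\mathcal I|\le N$, and each $s_i$ is affine with $\|\nabla s_i\|\le1$ along the subspace. Moreover:

(a) $\mathbb E\rho\le2N/\lambda$.

(b) $\mathbb E\sum_{i\in\mathcal I}s_i(x)^{-j}\le N(j/\eta)^j$ for $j\ge1$.

(c) $\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid\mathcal G)\ge\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid T)-9N/\sqrt\lambda$.

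**Proof.** Ignore questions with zero normal vector. Up to a null set, the cell of $T$ is an intersection of halfspaces $a_i^Tx>b_i$. Let $\xi_i$ be independent standard exponential variables.

We process the indices in order and build a set $\mathcal R$ of disclosed indices. At step $i$, let $P_{i-1}$ project onto the orthogonal complement of the normals already disclosed. If $P_{i-1}a_i=0$, skip the index. Otherwise put
$$
s_i(x)=\frac{a_i^Tx-b_i}{\|P_{i-1}a_i\|}.
$$
If $s_i(x)\le\eta/\xi_i$, add $i$ to $\mathcal R$ and disclose $s_i(x)$. If not, add $i$ to $\mathcal I$. Let $\mathcal G$ be generated by $T$, $\mathcal R$ and the disclosed values.

Given $x$ and the earlier steps, an unskipped index enters $\mathcal I$ with probability $e^{-\eta/s_i(x)}$. The disclosed values fix an affine subspace of codimension $\rho=|\mathcal R|$. On this subspace the factors belonging to disclosed and skipped indices are constant. Bayes' rule gives (14).

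Later projections can only shorten $\nabla s_i$. Claim (b) follows from $s^{-j}e^{-\eta/s}\le(j/\eta)^j$.

To prove (a), fix values $t$ of $T$ and $\mathcal R_0$ of $\mathcal R$. With $f(s)=(1-e^{-\eta/s})I\{s>0\}$,
$$
\mathbb P(T=t,\mathcal R=\mathcal R_0)\le\mathbb E\prod_{i\in\mathcal R_0}f(s_i(x)).
$$
The vectors $P_{i-1}a_i/\|P_{i-1}a_i\|$, $i\in\mathcal R_0$, are orthonormal. Thus each $s_i(x)$ is a fresh standard Gaussian variable plus a function of the earlier ones.

Since $f(s)\le\sqrt\eta$ outside $(0,\sqrt\eta)$, we have $\mathbb Ef(g+c)\le2\sqrt\eta=2^{-\lambda}$ for every $c$. The probability above is therefore at most $2^{-\lambda|\mathcal R_0|}$. It follows that the entropy of $(T,\mathcal R)$ is at least $\lambda\,\mathbb E|\mathcal R|$ bits. It is also at most $2N$ bits, which gives (a).

For (c), the law of $x$ given everything observed before step $i$ is SLC. The gain of that step can only increase if $\xi_i$ is observed as well. Given $\xi_i$, the step asks about a halfspace of some probability $\gamma_i$, and inside that halfspace it observes one linear function. By Lemma A.1, its gain is at most $5\sqrt{\gamma_i}+\gamma_i\le6\sqrt{\gamma_i}$.

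Since $\sum_i\mathbb E\gamma_i=\mathbb E\rho$, the total gain is at most $6\sqrt{N\,\mathbb E\rho}\le9N/\sqrt\lambda$. ∎

For a centered Gaussian vector, $2\operatorname{Var}(\frac12x^THx)=\operatorname{tr}(H\Sigma H\Sigma)$. The next lemma shows that this is nearly a lower bound under (14), on average over a sufficiently spread family of matrices. Its proof combines the covariance representation of Helffer and Sjöstrand (1994) with a Poincaré bound on the representing kernel, an idea due to Chatterjee (2009).

**Lemma B.2.** Let $\mu$ have the form (14), with covariance $\Sigma$, and put $W=18\eta\sum_{i\in\mathcal I}\mathbb E_\mu s_i^{-5}$. Let $\mathcal H$ be a finite family of symmetric $\nu\times\nu$ matrices such that
$$
\sum_{H\in\mathcal H}H^2\le I,\qquad \sum_{H\in\mathcal H}(v^THv')^2\le\kappa\|v\|^2\|v'\|^2\quad\text{for all }v,v'.
$$
Then
$$
2\sum_H\operatorname{Var}_\mu\big(\tfrac12x^THx\big)\ge\sum_H\operatorname{tr}(H\Sigma H\Sigma)-\sqrt{\kappa W}\Big(\sqrt\nu+4\sqrt{\mathbb E_\mu\|x\|^2}\Big).
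$$

**Proof.** In this proof, $\mathbb E$ refers to $\mu$. Derivatives are taken along the subspace, and matrices on it are extended by zero. Put $a_i=\nabla s_i$. Note that $W=\sum_i\mathbb E[U'''(s_i)^2/U''(s_i)]$.

**Part 1: smoothing.** Choose a smooth $\chi\ge\varepsilon/2$ with $0\le\chi'\le1$, constant for $s\le0$ and equal to $s$ for $s\ge\varepsilon$. Let $U_\varepsilon$ agree with $U$ on $[\varepsilon,\infty)$ and satisfy $U_\varepsilon''=U''\circ\chi$ on $\mathbb R$.

For $s<\varepsilon$ we have $U_\varepsilon\ge\eta/\varepsilon$ and $(U_\varepsilon''')^2/U_\varepsilon''\le C\eta\varepsilon^{-5}$. Replace $U$ by $U_\varepsilon$ in (14) and drop the indicators. As $\varepsilon\to0$, all moments converge, and so does $W$. We may therefore assume that $U$ is smooth on $\mathbb R$, that $U''>0$, and that its derivatives of order at least two are bounded.

**Part 2: a kernel and its derivative.** Write $\mu\propto e^{-F}$, $\bar x=\mathbb Ex$ and $z=x-\bar x$. Let $X_t$ be the diffusion with generator $\Delta-\nabla F\cdot\nabla$, started at $x$. Its Jacobian in $x$ is $e^{-t}\Psi_{0,t}$, where
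$$
\partial_t\Psi_{\sigma,t}=-\sum_iU''(s_i(X_t))\,a_ia_i^T\,\Psi_{\sigma,t},\qquad\Psi_{\sigma,\sigma}=I .
$$
These matrices are contractions. The semigroup $P_t$ of the diffusion satisfies $\operatorname{Cov}(g,f)=\int_0^\infty\mathbb E[(\nabla P_tg)^T\nabla f]\,dt$. Taking coordinate functions for $g$ gives
$$
\mathbb E[zf]=\mathbb E[\tau\nabla f],\qquad \tau(x)=\int_0^\infty e^{-t}\,\mathbb E_x\Psi_{0,t}\,dt . \tag{15}
$$
In particular, $\|\tau\|\le1$ and $\mathbb E\tau=\Sigma$.

By Duhamel's formula, the derivative of $\tau$ in direction $v$ is
$$
\partial_v\tau(x)=\int w\,\alpha\beta^T(\beta^Tv)\,dm_x, \tag{16}
$$
where
$$
\alpha=\Psi_{\sigma,t}a_i,\qquad\beta=\Psi_{0,\sigma}^Ta_i,\qquad w=-e^{-\sigma}\frac{U'''}{U''}(s_i(X_\sigma)).
$$
The measure $m_x$ sums over $i$, averages over paths from $x$, and integrates over $0<\sigma<t$ with weight $e^{-t}U''(s_i(X_\sigma))$.

We have $\|\alpha\|,\|\beta\|\le1$, and
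$$
\partial_\sigma\|\Psi_{\sigma,t}^Tv\|^2=2\sum_iU''(s_i(X_\sigma))(\alpha^Tv)^2,\qquad
\partial_\sigma\|\Psi_{0,\sigma}v\|^2=-2\sum_iU''(s_i(X_\sigma))(\beta^Tv)^2 .
$$
Integrating these identities gives the first two bounds below. The third follows from the invariance of $\mu$:
$$
\int(\alpha^Tv)^2dm_x\le\|v\|^2,\qquad\int(\beta^Tv)^2dm_x\le\|v\|^2,\qquad\mathbb E\int w^2dm_x\le W. \tag{17}
$$

By duality, $\|\int f\beta\,dm_x\|^2\le\int f^2dm_x$. Let $\mathcal A$ be a linear map from matrices to a Euclidean space with $\|\mathcal A(vv'^T)\|^2\le\kappa$ for all unit vectors $v,v'$. Apply the Poincaré inequality to each component of $\mathcal A\tau$ and use (16). This gives
$$
\mathbb E\|\mathcal A(\tau-\Sigma)\|^2\le\mathbb E\int w^2\|\mathcal A(\alpha\beta^T)\|^2dm_x\le\kappa W. \tag{18}
$$

One such map is $M\mapsto(\operatorname{tr}HM)_{H\in\mathcal H}$. Another is $\mathcal T(M)=\sum_HHMH$, with the Frobenius norm. Indeed, $\mathcal T(vv'^T)=K_vK_{v'}^T$, where $K_v$ has the columns $Hv$. The hypotheses give $\|K_v\|^2\le\kappa$ and $\|K_{v'}\|_F\le1$.

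**Part 3: two integrations by parts.** Let $q_H=\frac12x^THx$ and $\delta=\sqrt{\kappa W\,\mathbb E\|x\|^2}$. The functions $2q_H$ and $z^TH(x+\bar x)$ differ by a constant. Hence (15) gives
$$
2\operatorname{Var}q_H=\operatorname{Cov}(\operatorname{tr}H\tau,q_H)+\mathbb E[(x+\bar x)^TH\tau Hx]. \tag{19}
$$
The Poincaré inequality gives $\sum_H\operatorname{Var}q_H\le\mathbb E\|x\|^2$. By (18), the covariance terms in (19) sum to at least $-\delta$.

The last term of (19) equals
$$
\mathbb E[z^TH\tau Hx]+2\,\mathbb E[\bar x^TH\tau Hz]+2\bar x^TH\Sigma H\bar x,
$$
and its third summand is nonnegative. Applying (15) and (16) to the other two gives
$$
\mathbb E[z^TH\tau Hx]=\mathbb E\langle\tau,H\tau H\rangle+\mathbb E\int w\,\big((\tau\beta)^TH\alpha\big)(\beta^THx)\,dm_x,
$$
$$
\mathbb E[\bar x^TH\tau Hz]=\mathbb E\int w\,\big((\tau\beta)^TH\beta\big)(\alpha^TH\bar x)\,dm_x .
$$
Sum over $H$ and apply the Cauchy–Schwarz inequality. By (17) and the two hypotheses on $\mathcal H$, each of the two summed integrals is at most $\delta$ in absolute value.

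Finally, $\|\tau\|_F\le\sqrt\nu$ and (18) give
$$
\mathbb E\langle\tau,\mathcal T\tau\rangle=\langle\Sigma,\mathcal T\Sigma\rangle+\mathbb E\langle\tau,\mathcal T(\tau-\Sigma)\rangle\ge\sum_H\operatorname{tr}(H\Sigma H\Sigma)-\sqrt{\nu\kappa W}.
$$
The errors add up to at most $4\delta+\sqrt{\nu\kappa W}$, as claimed. ∎
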